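# Bayesian Optimisation Against an Adversary That Must Learn the Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Ezzerg, Bogunovic and Knoblauch proved that Bayesian optimisation can withstand $T^\alpha$ corruptions of unbounded size. For a Gaussian process prior with information gain $T^\eta$, their guarantee needs $\alpha<\min\{1/4,(1-\eta)/3\}$. We determine how far this condition can be relaxed by any algorithm. If the adversary knows the objective, the threshold is $1-\eta$. If it sees every query and every past outcome but is not told the objective, the threshold is exactly $\max\{1/2,1-\eta\}$. Behind the second result is an algorithm that finds a near-optimal point with about $T_c^2$ extra queries for $T_c$ corruptions, whatever the kernel. One construction shows that both thresholds are sharp.

## 1 Introduction

Bayesian optimisation (BO) models an expensive objective as a Gaussian process (GP). Its regret is usually controlled through the maximum information gain $\gamma_T$ (Srinivas et al., 2012). A single extreme observation can invalidate these guarantees. Ezzerg et al. (2025) therefore let an adversary alter $T_c$ of the $T$ observations arbitrarily, and ask how large $T_c$ can be while regret stays sublinear. They suggest that the exponents proved for their RCGP-UCB algorithms are conservative.

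Most earlier work bounds the total size $C$ of the corruptions (Lykouris et al., 2018; Bogunovic et al., 2020). If the adversary must act before seeing the query, an additive cost of order $C$ is possible for finitely many arms (Zimmert and Seldin, 2021; Jin and Zhou, 2027). If it sees the query, the known costs grow with the size of the model. They are $C\gamma_T^{3/2}$ for kernels (Bogunovic et al., 2022), $C$ times the dimension for linear and more general classes (He et al., 2022; Ye et al., 2023), and $C$ times the number of arms for Thompson sampling (Xu et al., 2026). Lower bounds show that such growth is necessary (Bogunovic et al., 2021; Cai and Scarlett, 2021).

These lower bounds let the adversary know where the optimum is. When the objective is drawn from a prior, it is natural to ask what happens if the adversary has to find the optimum too. Attackers that do not know the mean rewards can still defeat standard algorithms (Jun et al., 2018). We show that a suitable algorithm can exploit their ignorance.

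**Contributions.** First, we give an algorithm whose corruption cost does not depend on the kernel, although the adversary sees each query before acting. To our knowledge it is the first such guarantee. Second, we prove a lower bound which shows that the resulting exponent is optimal. Third, we show that the guarantee fails if the adversary knows the objective, or merely sees the current outcome before deciding whether to corrupt it.

| Result, for $\gamma_T=T^\eta$ | Tolerates $T_c=T^\alpha$ for $\alpha$ below |
|---|---|
| FC-RCGP-UCB (Ezzerg et al., 2025) | $\min\{1/4,(1-\eta)/3\}$ |
| Its idealised version, which uses an unobservable variance | $\min\{1/2,1-\eta\}$ |
| Exact threshold, adversary knows the objective | $1-\eta$ |
| **Exact threshold, adversary must learn the objective** | $\max\{1/2,1-\eta\}$ |

## 2 Background

### 2.1 Bayesian Optimisation with GPs

The domain $\mathcal X$ has $N$ points, and $f\sim\mathcal{GP}(0,k)$ with $k(x,x)\le1$. Query $x_t$ has the clean value $z_t=f(x_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$. The regret is $R_T=\sum_{t\le T}(f(x^*)-f(x_t))$, where $x^*$ maximises $f$. Expectations include the draw of $f$. This is Case 1 of Ezzerg et al. (2025). Our upper bounds extend to their Case 2, with a compact domain and Lipschitz sample paths, by passing to a $1/T$-net.

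Let $\gamma_T=\max_{x_1,\dots,x_T}\frac12\log\det(I+\sigma^{-2}K_T)$, where $K_T$ is the kernel matrix, and let $\gamma=\max\{1,\gamma_T\}$. For any sequence of $n\le T$ points, the posterior variances satisfy (Srinivas et al., 2012, Lemmas 5.3 and 5.4)
$$\sum_{t\le n}\sigma_{t-1}^2(x_t)\le C\gamma.\tag{1}$$
From here on, $c$ and $C$ denote positive constants depending only on $\sigma$. The symbols $\lesssim$, $\tilde{\mathcal O}$ and $\tilde\Omega$ also hide fixed powers of $\log(NT)$.

### 2.2 Frequency-Constrained Corruption

**Definition 1.** An adversary corrupts at most $T_c$ rounds, where $1\le T_c\le T$. The algorithm observes $y_t=z_t$ in an uncorrupted round, and a value of the adversary's choice otherwise.

- An *uninformed* adversary decides whether to corrupt round $t$ from $x_1,\dots,x_t$, the clean values $z_1,\dots,z_{t-1}$, the algorithm's past random draws, and an independent seed. The replacement value may also depend on $z_t$.
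- A *peeking* adversary may also use $z_t$ in this decision.
- A *clairvoyant* adversary is an uninformed one that is also given $f$.

The definition of Ezzerg et al. (2025) says that the adversary observes $x_t$, and leaves its knowledge of $f$ open. One of their experiments uses an adversary that knows the optimum, and two use adversaries that do not. As in their theory, the algorithm knows $k,\sigma,T$ and $T_c$.

## 3 Checks and Stakes

Suppose first that the values of $f$ are independent. An uninformed adversary can corrupt the first query of the best point only by a lucky guess. Otherwise the algorithm sees the promising value too, and can confirm it with about $T_c$ repetitions. The adversary can raise $T_c$ false alarms, which suggests a total cost of $T_c^2$.

Correlations cause two difficulties. Repetitions give the adversary very precise clean data, from which it could infer values at points not yet visited. Also, one corruption can distort predictions at many points. We handle the first with a well-conditioned design, and the second with randomised checks.

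For a large constant $C_0$, put $L=C_0\log(NT)$ and
$$\lambda=\min\Big\{(T/\gamma)^{1/14},(T/T_c^2)^{1/10}\Big\},\quad J=(\lambda L)^2+1,\quad \tau=\frac1{2\lambda LJ},\quad \Gamma=\lambda^9,\quad M=T_c\lambda^4.$$
We aim for regret $\tilde{\mathcal O}(T/\lambda)$. We may assume $\lambda\ge L^{C_1}$ for a large constant $C_1$, since otherwise every algorithm achieves this. All observations are clipped to $[-L,L]$.

### 3.1 The Design

**Lemma 1.** Let $q$ be the law of $x^*$. There are points $V=\{v_1,\dots,v_m\}$ and numbers $D_i\ge1$ such that
$$K_V\succeq\operatorname{diag}(1/D_i),\qquad \sum_iD_i\lesssim\gamma\lambda^4,\qquad \sum_xq(x)\operatorname{Var}(f(x)\mid f_V)\le C\lambda^{-2}.$$

Write $f(v_i)=s_i(u_i+W_i)$, where $s_iu_i$ and $s_i^2\in(0,1]$ are the conditional mean and variance of $f(v_i)$ given $f(v_1),\dots,f(v_{i-1})$. The $W_i$ are independent standard normals, and
$$g(x):=\mathbb E[f(x)\mid f_V]=\sum_ia_i(x)W_i,\qquad\sum_ia_i(x)^2\le1.$$

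Index $i$ is a *jump* for $x$ if $|a_i(x)|>1/(\lambda L)$. Group the other indices of $x$, in order, into *packets*. Close a packet as soon as its sum of $a_i(x)^2$ reaches $(\lambda L)^{-2}$, or when these indices run out. Each $x$ has at most $J$ jumps and packets in total.

The *targets* are the variables $u_i$ and the packet sums $\sum_{i\in I}a_i(x)W_i$. Every target has the form
$$h=\sum_lw_lf(v_l),\qquad\sum_lw_l^2/D_l\le1.$$
Indeed, Lemma 1 gives this inequality for every combination of variance at most one. Applied to $W_i=f(v_i)/s_i-u_i$, it covers $u_i$ and also gives $s_i^{-2}\le D_i$.

The algorithm takes $r_l=\lceil\Gamma D_l\rceil$ *base observations* at $v_l$. A base observation $o$ at $v_l$ has weight $\omega_o(h)=w_l/r_l$ for target $h$. Thus $\sum_o\omega_o(h)^2\le1/\Gamma$.

### 3.2 Checks

Let $\Lambda=\lceil\log_2(2LT_c/\tau)\rceil$. For each *level* $1\le\ell\le\Lambda$, put
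$$S_\ell(h)=\{o:2^{-\ell}<|\omega_o(h)|\le2^{1-\ell}\}.$$
Each level has a *pool* $P_\ell$, initially empty and shared by all targets.

**Definition 2.** A *check* of $h$ transfers $S_\ell(h)$ into $P_\ell$ with probability $2^{-\ell}$, independently for each $\ell$. When $o$ first enters $P_\ell$, its location is queried $2^{\Lambda+1-\ell}$ more times, and the mean is stored as its level-$\ell$ value. The current estimate of $h$ is $\hat h=\sum_o\omega_o(h)y_o$, with $y_o$ replaced by its level-$\ell$ value whenever $o\in S_\ell(h)\cap P_\ell$.

The number of checks is set by a *stake* in $[0,2]$, which is recomputed after each check.

> **Verify**$(h,\text{stake})$. Draw $U$ uniformly from $(0,1)$ and set $j=0$. While $j+U<M\cdot\text{stake}$, check $h$ and increase $j$ by one.

Repeating queries to dilute corruption follows Bogunovic et al. (2022). Checking at random follows label-efficient prediction (Cesa-Bianchi et al., 2005).

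## 4 Algorithms and Analysis

### 4.1 Algorithm

The algorithm keeps a score $\hat\mu(x)$, initially zero, and adds estimates of the jumps and packets to it. The stake of an update approximates the probability that it affects the point finally chosen.

Let $\operatorname{sm}(\mu)$ be the distribution on $\mathcal X$ proportional to $e^{\lambda\mu(x)}$. Define $p_i(\mu)=\mathbb E\operatorname{sm}(\mu+\sum_{l>i}a_lW_l')$, with fresh standard normals $W_l'$. At the start of stage $i$, let $A_i$ be the set of points for which $i$ is a jump, and put
$$b_i=a_i\mathbf 1_{A_i},\qquad\rho(w)=p_i(\hat\mu+wb_i)(A_i).$$
Let $y_1,\dots,y_{r_i}$ denote the base observations at $v_i$. For $0\le j\le r_i$, let $\hat\rho_j$ be the mean of $\rho$ under
$$\mathcal N\Big(\frac{s_i\sum_{l\le j}(y_l-s_i\hat u_i)}{\sigma^2+js_i^2},\ \frac{\sigma^2}{\sigma^2+js_i^2}\Big).\tag{2}$$

**Algorithm 1.** For stages $i=1,\dots,m$:

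1. Run Verify$(u_i,\hat\rho_0)$.
2. Take the $r_i$ base observations at $v_i$. Let $\hat F$ be their mean divided by $s_i$.
3. Run Verify$(u_i,\ \rho(\hat F-\hat u_i)+\max_j\hat\rho_j)$. If this call completes $d_i=\lceil1/s_i\rceil$ checks, *remeasure* at once. That is, recompute $\hat F$ from $r_i+\lceil2LT_c/(s_i\tau)\rceil$ fresh queries of $v_i$, and drop $\max_j\hat\rho_j$ from the stake for the rest of the call.
4. *Jump update.* Put $\hat W_i=\hat F-\hat u_i$ and add $\hat W_ib_i$ to $\hat\mu$.
5. *Packet updates.* Take in turn each packet sum $h$ whose last index is $i$, and let $x$ be its point. Run Verify$(h,p_i(\hat\mu)(x))$. Then add $\hat h$, clipped to $[-1/\lambda,1/\lambda]$, to $\hat\mu(x)$.

Finally, draw $\hat x\sim\operatorname{sm}(\hat\mu)$ and query it in all remaining rounds.

### 4.2 Theoretical Guarantees

**Theorem 1 (Kernel-free corruption cost).** Against every uninformed adversary, Algorithm 1 satisfies
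$$\mathbb ER_T=\tilde{\mathcal O}\big(T^{13/14}\gamma^{1/14}+T^{9/10}T_c^{1/5}\big).$$

The proof shows that $\tilde{\mathcal O}(\gamma\lambda^{13}+T_c^2\lambda^9)$ expected queries give expected suboptimality $\tilde{\mathcal O}(1/\lambda)$. For small $\gamma$ we use the following elementary bound instead.

**Proposition 2.** There is an algorithm with $\mathbb ER_T=\tilde{\mathcal O}(T^{2/3}\gamma^{1/3}+\sqrt{TT_c\gamma})$ against all three kinds of adversary.

**Theorem 3 (Lower bound).** Let $k$ be the identity kernel on $K$ points, with $C\le K\le T$, and let $T_c\ge C\log^2K$. For every algorithm:

- (a) some uninformed adversary forces $\mathbb ER_T\ge c\min\{T,\ KT_c,\ TT_c/K\}/\log^3K$;
- (b) some clairvoyant adversary forces $\mathbb ER_T\ge c\min\{T,KT_c\}/\log K$;
- (c) if $T_c\ge CK^{\sigma^2/(1+\sigma^2)}\log^2K$, some peeking adversary forces the bound in (b).

**Conditions for Sublinear Regret.** Fix $\alpha,\eta\in(0,1)$ and $A\ge1$. Call $\alpha$ *tolerable* if, for some $\delta>0$, expected regret $\mathcal O(T^{1-\delta})$ is achievable with $T_c=\lceil T^\alpha\rceil$, uniformly over priors with $N\le T^A$ and $\gamma_T\le T^\eta$.

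**Corollary 4.** Against uninformed adversaries, $\alpha$ is tolerable if and only if $\alpha<\max\{1/2,1-\eta\}$. Against clairvoyant adversaries, it is tolerable if and only if $\alpha<1-\eta$.

*Proof.* Theorem 1 covers $\alpha<1/2$, and Proposition 2 covers $\alpha<1-\eta$. For the converses, the identity kernel has $\gamma_T\le K\log(1+T/\sigma^2)$. Apply Theorem 3(a) with $K=\lfloor T^{\min\{\eta,1/2\}}/\log(1+T/\sigma^2)\rfloor$, and Theorem 3(b) with $K=\lfloor T^{\eta}/\log(1+T/\sigma^2)\rfloor$. At or above the stated thresholds, both give $\tilde\Omega(T)$. ∎

The timing in Definition 1 matters. For $\sigma=1$ and $K$ just below $T^{2/3}$, Theorem 3(c) gives regret $\tilde\Omega(T)$ with only $T^{1/3}$ corruptions. A square-root threshold and a similar distinction in timing appear in collective coin flipping (Ben-Or and Linial, 1985; Goldwasser et al., 2015).

## 5 Conclusion

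We have found the exact tolerable exponent for frequency-constrained corruption under GP priors. When the adversary must learn the objective, every exponent below $1/2$ is tolerable, even when $\gamma_T$ is close to $T$.

Our bounds match in this threshold, but not in the regret below it. For $T_c\le\sqrt T$, Theorem 3(a) with $K\approx\sqrt T$ gives $\tilde\Omega(T_c\sqrt T)$, whereas our corruption term is $T^{9/10}T_c^{1/5}$. Algorithm 1 also does not recover the GP-UCB rate on clean data. Finally, the hard prior depends on $T$, so a particular fixed kernel may tolerate more.

## A Proofs Structure

Appendix B constructs the design. Appendix C proves Theorem 1 by bounding three quantities in terms of one another: the number of checks, the number made on inaccurate estimates, and the probability mass moved by wrong updates. Appendices D and E prove Proposition 2 and Theorem 3.

## B Proof of Lemma 1

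The lemma is a weighted relative of restricted invertibility (Bourgain and Tzafriri, 1987). We sample a determinantal set and delete a small random part of it. Step 2 uses a projection identity from Dereziński et al. (2020), and Step 3 is the usual Nyström argument (Alaoui and Mahoney, 2015), applied to the inverse matrix.

Put $\xi=\lambda^{-2}$, $\theta=1-\xi$ and $\nu=\lceil\gamma\lambda^2\rceil\le T$. Choose vectors with $\phi_x^\top\phi_{x'}=k(x,x')$, and set
$$\psi_x=\sqrt{\nu q(x)}\,\phi_x,\qquad B=\sum_x\psi_x\psi_x^\top,\qquad d=\operatorname{tr}B(I+B)^{-1}.$$
The determinantal process of $(\psi_x)$ gives a set $Z$ probability $\det\operatorname{Gram}(\psi_Z)/\det(I+B)$. Its inclusion probabilities are the principal minors of the matrix $(\psi_x^\top(I+B)^{-1}\psi_{x'})$ (Kulesza and Taskar, 2012, Theorem 2.2). Draw such a $Z$, and obtain $V$ by deleting each point independently with probability $\xi$.

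**Step 1: effective dimension.** Draw $x_1,\dots,x_\nu$ independently from $q$. Operator convexity of the inverse gives $\mathbb E\sigma_{t-1}^2(x_t)\ge\nu^{-1}\operatorname{tr}B(I+\sigma^{-2}B)^{-1}\ge cd/\nu$. Hence $d\le C\gamma$ by (1).

**Step 2: residual variance.** Let $\psi'_x=\sqrt\theta(I+\xi B)^{-1/2}\psi_x$ and $B'=\theta B(I+\xi B)^{-1}$. Then $(I+B')^{-1}=(I+\xi B)(I+B)^{-1}$. Comparing inclusion probabilities shows that $V$ is the determinantal process of $(\psi'_x)$.

Let $P$ project onto the orthogonal complement of $\psi'_V$. Appending a vector $z$ to $\psi'_V$ multiplies the Gram determinant by $\|Pz\|^2$. Therefore
$$\mathbb E\|Pz\|^2=\frac{\det(I+B'+zz^\top)-\det(I+B')}{\det(I+B')}=z^\top(I+B')^{-1}z.$$
The vector $\theta^{-1/2}(I+\xi B)^{1/2}P\psi'_x$ differs from $\psi_x$ by an element of the span of $\psi_V$. Since $B'\preceq(\theta/\xi)I$,
$$\nu\sum_xq(x)\operatorname{Var}(f(x)\mid f_V)\le\theta^{-1}\operatorname{tr}\big((I+\xi B)PB'P\big)\le\theta^{-1}\operatorname{tr}(PB')+\operatorname{tr}(PB).$$
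The right side has mean at most $2d+\xi\operatorname{tr}B\le C\nu\lambda^{-2}$.

**Step 3: conditioning.** If $\mathbb P(Z)>0$ and $v\in Z$, Cramer's rule gives $\mathbb P(Z)(K_Z^{-1})_{vv}=\nu q(v)\mathbb P(Z\setminus v)$. Summing gives $\mathbb E\operatorname{tr}K_Z^{-1}\le\nu$.

Fix $Z$. Write $K_Z^{-1}$ as the Gram matrix of vectors $(K_Z^{-1})_{vv}^{1/2}e_v$, where $e_v\in\mathbb R^{|Z|}$ has unit length. By the Schur complement formula, $K_V^{-1}$ is the Gram matrix of the retained vectors after projecting away the deleted ones.

Put $H=\sum_{v\in Z}e_ve_v^\top$ and $b=8\xi^{-1}\log(4N)$. We use the matrix Chernoff bound (Tropp, 2012): a sum of independent positive semidefinite matrices, each of norm at most $1/b$ and dimension at most $N$, with total mean $\xi I$, dominates $\xi I/2$ except with probability $Ne^{-\xi b/8}=1/4$. This yields
$$\sum_{v\in Z\setminus V}e_ve_v^\top+\xi bI\succeq\tfrac\xi2(H+bI).$$
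To see this, conjugate by $(H+bI)^{-1/2}$ and split the deterministic term into small pieces. Thus $z^\top Hz\le b$ for every unit $z$ orthogonal to the deleted vectors. It follows that $K_V^{-1}\preceq\operatorname{diag}(D_v)$, with $D_v=b(K_Z^{-1})_{vv}\ge1$.

By Markov's inequality, the residual variance and $\operatorname{tr}K_Z^{-1}$ each exceed four times their mean bounds with probability at most $1/4$. So all three conclusions hold together with positive probability. ∎

## C Robust Regret Analysis

If the stages outlast the horizon, we continue them without further corruption, so that $\hat x$ is always defined.

### C.1 High-Probability Events

Let $\mathcal E$ be the event that the following hold.

- **(E1)** All $|f(x)|$ and $|g(x)|$, and the sizes of all noise variables drawn during the stages, are at most $L/2$.
- **(E2)** Every initial partial sum of every packet has size at most $1/\lambda$.
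- **(E3)** The noise in each version of $\hat F$ has size at most $\tau$. For each target, the same holds for the noise from observations in no level, and at all times for the noise from pool values.
- **(E4)** Take any level $\ell$ and any sequence of targets $h_1,\dots,h_t$. Let $X_j=\sum\omega_o(h_j)\epsilon_o$, summed over $o\in S_\ell(h_j)\setminus\bigcup_{j'<j}S_\ell(h_{j'})$. Then $|X_j|>\tau$ for at most $4\sigma^2Lt/(\Gamma\tau^2)$ indices $j$.

There are at most $N(J+1)$ targets. Each observation enters each pool at most once, so the number of queries is at most a fixed power of $T$. Gaussian tail bounds therefore handle (E1) and (E2).

Each sum in (E3) has predictable coefficients whose squares total at most $1/\Gamma$. By the maximal inequality for exponential supermartingales, it ever exceeds $\tau$ in size with probability at most $2e^{-\Gamma\tau^2/(2\sigma^2)}\le2e^{-L}$.

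For a fixed sequence in (E4), the $X_j$ are independent centred Gaussians of variance at most $\sigma^2/\Gamma$. Hence $\mathbb E\exp(\Gamma\sum_jX_j^2/(4\sigma^2))\le2^{t/2}$, and the sequence fails with probability at most $2^{t/2}e^{-Lt}$. We sum this over levels, lengths and sequences.

For large $C_0$ we obtain $\mathbb P(\mathcal E^c)\le(NT)^{-20}$. There are at most $N(J+2)$ calls to Verify, each with at most $2M+1$ checks. So $\mathcal E^c$ contributes $\mathcal O(1/T)$ to every bound below, using Cauchy–Schwarz for terms involving $f$ or $g$. We omit these contributions. On $\mathcal E$, clipping leaves clean values unchanged, and each corruption has size at most $2L$.

### C.2 Technical Lemmas

Let $E_\ell(h)=\sum\omega_o(h)(y_o-f(x_o))$, summed over $o\in S_\ell(h)\setminus P_\ell$, where $x_o$ is the location of $o$. Call $h$ *sound* if $|E_\ell(h)|\le2\tau$ for every $\ell$. A check of $h$ sets each $E_\ell(h)$ to zero or leaves it unchanged, so it preserves the soundness of $h$.

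Let $n$ be the total number of checks, and $n^-$ the number begun on an unsound target.

**Lemma 2.** On $\mathcal E$, a sound target has $|\hat h-h|\le L\tau$. Each check costs $\lesssim T_c/\tau$ queries in conditional expectation. Moreover,
$$\mathbb En^-\lesssim\frac{T_c}\tau+\frac{\mathbb En}{\Gamma\tau^2}.\tag{3}$$

*Proof.* Each pool query, and each base observation in no level, has weight at most $2^{-\Lambda}$ in $\hat h$. Their corruptions contribute at most $2LT_c2^{-\Lambda}\le\tau$. By (E3), the total error is at most $(3+2\Lambda)\tau\le L\tau$.

The expected cost of a check is at most $\sum_\ell2^{-\ell}|S_\ell(h)|2^{\Lambda+1-\ell}\le2^{\Lambda+1}\sum_o\omega_o(h)^2\lesssim T_c/\tau$.

Call a level-$\ell$ transfer *bad* if $|E_\ell(h)|>2\tau$ just before it. Then corruption or noise contributes more than $\tau$ to $E_\ell(h)$.

In the first case, at least $\tau2^\ell/(4L)$ corrupted observations newly enter $P_\ell$. This happens at most $4LT_c2^{-\ell}/\tau$ times. By (E4), the second case accounts for at most a fraction $4\sigma^2L/(\Gamma\tau^2)$ of the level-$\ell$ transfers.

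The expected number of level-$\ell$ transfers is $2^{-\ell}\mathbb En$. The expected number of bad ones is $2^{-\ell}$ times the expected number of checks begun with $|E_\ell(h)|>2\tau$. Multiplying by $2^\ell$ and summing over levels gives (3). ∎

**Lemma 3.** Consider one call to Verify, with $n^-_{\rm call}$ checks begun while its target is unsound.

- (i) $\mathbb E[\text{final stake}\cdot\mathbf 1\{\text{unsound at the end}\}]\le3\,\mathbb En^-_{\rm call}/M$.
- (ii) If $\rho^+\ge0$ is independent of $U$, the expected number of checks begun with stake at most $\rho^+$ is at most $M\,\mathbb E\rho^+$.

*Proof.* (i) A target that ends unsound was unsound throughout the call. If $j\ge1$ checks were made, the final stake is at most $(j+1)/M\le2n^-_{\rm call}/M$.

If no check was made, the final stake is the initial stake $\rho_{\rm in}$, and $M\rho_{\rm in}\le1$. Given an unsound initial state with $M\rho_{\rm in}\le1$, a first check occurs with probability $M\rho_{\rm in}$. So this case contributes at most $\mathbb En^-_{\rm call}/M$.

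(ii) Such checks have $j+U<M\rho^+$, and $\sum_{j\ge0}\mathbb P(j+U<a)=a$ for $a\ge0$. ∎

### C.3 Wrong Updates

Stage $i$ is *tainted* if more than $\sigma^2/(2L\lambda s_i)$ of its base observations are corrupted. Since $d_i\le2/s_i$,
$$\Theta:=\sum_{i\text{ tainted}}d_i\le4L\lambda T_c/\sigma^2.$$
In an untainted stage, corruption changes the first version of $\hat F$ by at most $\sigma^2/(\lambda s_i^2r_i)\le\tau$. In any stage, it changes the remeasured version by at most $\tau$. So on $\mathcal E$,
$$|\hat F-\hat u_i-W_i|\le2L\tau\quad\text{if }u_i\text{ is sound and the stage is untainted or remeasured.}\tag{4}$$

A packet update is *wrong* if its target ends unsound. A jump update is *wrong of type I* if $u_i$ ends Step 3 unsound. It is *wrong of type II* if $u_i$ ends sound, but the stage is tainted and not remeasured. On $\mathcal E$, every other update has error at most $2L\tau$, by Lemma 2, (E2) and (4).

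Let $e(x)$ be the total error added to $\hat\mu(x)$ by wrong updates so far, and put $G=\operatorname{sm}(g+e)$. For an update, let $A$ be the set of affected points, and let $G^-$ and $G^+$ be the values of $G$ before and after. Define
$$Y=\sum_{\text{wrong updates}}\big(G^-(A)+G^+(A)\big).$$
Only wrong updates change $G$. Outside $A$, the measures $G^-$ and $G^+$ are proportional, so $\|G^+-G^-\|_1\le2(G^-(A)+G^+(A))$. Each point is affected by at most $J$ updates. Consequently,
$$\|G^{\rm end}-\operatorname{sm}(g)\|_1\le2Y,\qquad\sum_{\text{all updates}}G^-(A)\le J\sum_x\max_{\rm time}G(x)\le J(1+2Y).\tag{5}$$

**Lemma 4.** At an update in stage $i$, let $\mathcal F$ be generated by $W_1,\dots,W_i$, the adversary's seed, and all clean values and random draws so far. On $\mathcal E$, the following pairs agree within a constant factor:

- at a jump update, $\mathbb E[G^-(A_i)\mid\mathcal F]$ and $\rho(W_i)$;
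- at a jump update, $\mathbb E[G^+(A_i)\mid\mathcal F]$ and $\rho(\hat W_i)$;
- at a packet update of $x$, each of $\mathbb E[G^\pm(x)\mid\mathcal F]$ and the stake.

*Proof.* Only $v_1,\dots,v_i$ have been queried, and the adversary is uninformed. So $W_{i+1},\dots,W_m$ are independent of $\mathcal F$, while $e$ is $\mathcal F$-measurable. Hence
$$\mathbb E[G\mid\mathcal F]=p_i\Big(\sum_{l\le i}a_lW_l+e\Big).$$
Compare this argument with $\hat\mu+W_ib_i$ before the jump update, and with the current $\hat\mu$ afterwards. At each point, the difference consists of at most one partial packet sum and the errors of at most $J$ updates that are not wrong. Its size is at most $1/\lambda+2JL\tau=2/\lambda$. A packet update moves $\hat\mu$ by at most $1/\lambda$.

Finally, a uniform change of size $t/\lambda$ in the argument changes $\operatorname{sm}$, and thus $p_i$, by a factor of at most $\exp(2t)$. ∎

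We also need to follow what the adversary learns within Step 2. Let $\mathcal G_j$ be generated by $W_1,\dots,W_{i-1}$, the adversary's seed, the history before Step 2, and the first $j$ clean values of Step 2. Put
$$\varrho_j=\mathbb E[\rho(W_i)\mid\mathcal G_j].$$
This is a martingale in $[0,1]$, with $\varrho_0=\hat\rho_0$. It is the mean of $\rho$ under (2), computed with the clean values and the true $u_i$.

On $\mathcal E$, a sound $u_i$ shifts the mean in (2) by at most $L\tau$. Each corruption shifts it by at most $2Ls_i/\sigma^2$. Also $\rho(w)\le\exp(2\lambda|w-w'|)\rho(w')$. Thus, on $\mathcal E$,
$$C^{-1}\varrho_j\le\hat\rho_j\le C\varrho_j\tag{6}$$
whenever $u_i$ is sound and at most $\sigma^2/(2L\lambda s_i)$ of the first $j$ observations are corrupted.

**Lemma 5.** $\mathbb EY\le C(\mathbb En^-+\mathbb E\Theta)/M$.

*Proof.* Whether an update is wrong is $\mathcal F$-measurable. We may therefore replace its masses by the quantities in Lemma 4. Packet updates are then bounded by Lemma 3(i). For jump updates we must bound both $\rho(\hat W_i)$ and $\rho(W_i)$.

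*Type I.* The term $\rho(\hat W_i)$ is at most the final stake of Step 3, so Lemma 3(i) applies. For the other term, type I implies the event $I$ that $u_i$ was unsound after Step 1. This event lies in $\mathcal G_0$, so $\mathbb E[\rho(W_i)\mathbf 1_I]=\mathbb E[\hat\rho_0\mathbf 1_I]$. Now apply Lemma 3(i) to Step 1.

*Type II.* Fewer than $d_i$ checks were made in Step 3, so at its end
$$\rho(\hat W_i)+\max_j\hat\rho_j\le d_i/M.$$
This bounds $\rho(\hat W_i)$. Let $j^*$ be the number of base observations preceding the corruption that makes the stage tainted, with $j^*=\infty$ if there is none. The adversary decides to corrupt before seeing the clean value. Hence $j^*$ is a stopping time for $(\mathcal G_j)$.

On $\mathcal E$, type II and (6) imply that $j^*<\infty$ and $\varrho_{j^*}\le Cd_i/M$. Optional stopping gives
$$\mathbb E\big[\rho(W_i)\mathbf 1\{j^*<\infty,\ \varrho_{j^*}\le Cd_i/M\}\big]\le\frac{Cd_i}M\,\mathbb P(i\text{ is tainted}).$$
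Summing over updates completes the proof. ∎

**Lemma 6.** $\mathbb En\le\mathbb En^-+\mathbb E\Theta+CLMJ(1+\mathbb EY)$.

*Proof.* We count checks begun on a sound target. Steps 1 and 5 have constant stakes, and $\mathbb E\hat\rho_0=\mathbb E\rho(W_i)$. By Lemmas 3(ii) and 4, each such call contributes at most $CM\,\mathbb EG^-(A)$ for its update.

In Step 3, at most $d_i$ checks precede remeasurement. Over tainted stages, these total at most $\Theta$. By (4) and (6), every other sound check in Step 3 has stake at most
$$\rho^+=C\big(\rho(W_i)+\max_j\varrho_j\big)$$
on $\mathcal E$. This quantity is independent of the call's $U$. Doob's inequality gives
$$\mathbb E[\max_j\varrho_j\mid\mathcal G_0]\le\int_0^1\min\{1,\varrho_0/t\}\,dt\le\exp(-L)+L\varrho_0.$$
By Lemmas 3(ii) and 4, these checks contribute at most $CLM\,\mathbb EG^-(A_i)+CM\exp(-L)$. Summing over stages and using (5) proves the claim. ∎

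### C.4 Proof of Theorem 1

Up to logarithmic factors, $J$ is $\lambda^2$ and $1/\tau$ is $\lambda^3$. Also $\Theta\lesssim M/\lambda^3$. Lemmas 2, 5 and 6 therefore give
$$\mathbb En^-\lesssim\frac M\lambda+\frac{\mathbb En}{\lambda^3},\qquad\mathbb EY\lesssim\frac{\mathbb En^-}M+\frac1{\lambda^3},\qquad\mathbb En\lesssim\mathbb En^-+M\lambda^2(1+\mathbb EY).$$
Substitution yields $\mathbb En\lesssim M\lambda^2+\mathbb En/\lambda$. Since $n$ is bounded and $\lambda\ge L^{C_1}$, the last term can be absorbed on the left. Hence
$$\mathbb En\lesssim T_c\lambda^6,\qquad\mathbb EY\lesssim1/\lambda.$$

**Number of queries.** The base observations, together with the first $r_i$ queries of each remeasurement, total at most $2\sum_ir_i\lesssim\gamma\lambda^{13}$. The rest of a remeasurement costs $\lesssim d_iT_c/\tau$, which we charge to the $d_i$ checks preceding it. By Lemma 2, the stages use $Q$ queries with
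$$\mathbb EQ\lesssim\gamma\lambda^{13}+(T_c/\tau)\mathbb En\lesssim\gamma\lambda^{13}+T_c^2\lambda^9.$$

**Quality of $\hat x$.** On $\mathcal E$, the final score is within $1/\lambda$ of $g+e$, so $\operatorname{sm}(\hat\mu)\le CG^{\rm end}$. Under $\operatorname{sm}(g)$, the mean of $\max g-g$ is at most $(\log N)/\lambda$. By (5) and (E1),
$$\mathbb E[\max g-g(\hat x)]\le C\big((\log N)/\lambda+L\,\mathbb EY\big)\lesssim1/\lambda.$$

The residual $f-g$ is independent of the stages and of $\hat x$, so $\mathbb Ef(\hat x)=\mathbb Eg(\hat x)$. Let $s(x)^2$ be its variance at $x$. Cauchy–Schwarz and Lemma 1 give
$$\mathbb E\max f-\mathbb E\max g\le\mathbb E(f-g)(x^*)\le\Big(\sum_xq(x)s(x)^2\Big)^{1/2}\Big(\mathbb E\max_{x:s(x)>0}\frac{(f-g)(x)^2}{s(x)^2}\Big)^{1/2}\lesssim\frac1\lambda.$$

**Final bound.** Each round of the stages costs at most $L$ on $\mathcal E$. Thus
$$\mathbb ER_T\lesssim\gamma\lambda^{13}+T_c^2\lambda^9+T/\lambda\le3T/\lambda,$$
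which is the stated bound. ∎

## D Proof of Proposition 2

For $n\le T$ rounds, query a point of largest posterior variance. This design does not depend on the observations. By (1) and monotonicity of the variance, $\max_x\sigma_n^2(x)\le C\gamma/n$. The posterior mean from clean data therefore has expected uniform error $\lesssim\sqrt{\gamma/n}$.

Observation $t$ enters the posterior mean at $x$ with weight $\sigma^{-2}k_n(x,x_t)$, where $k_n$ is the posterior covariance. This weight has size at most $C\gamma/n$. Clip the observations to $[-L,L]$. Except with probability $(NT)^{-20}$, no clean value is clipped, and corruption moves the mean by at most $CLT_c\gamma/n$ everywhere.

Committing to the maximiser of this mean gives
$$\mathbb ER_T\lesssim n+T\sqrt{\gamma/n}+TT_c\gamma/n.$$
Take $n=\lceil T^{2/3}\gamma^{1/3}+\sqrt{TT_c\gamma}\rceil$. If this exceeds $T$, the claim is trivial. ∎

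## E Proof of Theorem 3

We adapt the argument of Bogunovic et al. (2021), which hides the best arm, by adding a phase in which the adversary looks for it. Put
$$b=\sqrt{2\log K},\qquad n_0=\lceil4\sigma^2b^2\log K\rceil,\qquad n_1=\lfloor T_c/2\rfloor.$$
The hypothesis gives $T_c\ge8n_0$. Generate the noise sequence of each point in advance.

**The adversary.** It *marks* points as follows:

- in (a), independently with probability $\pi=\min\{1/2,T_c/(8n_0K)\}$;
- in (b), if $f(x)\ge b$;
- in (c), if the first clean value at $x$ is at least $b$.

Set $\pi=1$ in (b) and (c). The expected numbers of marked points are at most $\pi K$, $1$ and $K^{\sigma^2/(1+\sigma^2)}$ respectively. Each is at most $T_c/(8n_0)$.

The adversary subtracts $b+2$ from the first $n_0$ observations of every marked point. If their clean mean is at least $b-1/b$, it continues through the $n_1$-th observation of that point. It stops if its budget runs out. In (a), even the size of each corruption is fixed before the outcome is drawn.

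**A typical event.** For a point $x$, let $O_x$ be the event that all of the following hold:

- At most $T_c/(2n_0)$ other points are marked.
- Every other point has value below $b-2/b$, and some other point has a nonnegative value.
- At every other point, the first $n_0$ noise variables have mean at most $1/b$.
- At $x$, the first noise variable lies in $[0,1]$, and the next $n_0-1$ have nonnegative sum.

The first condition has probability at least $3/4$ by Markov's inequality. The second and third have probability tending to one as $K\to\infty$, by Gaussian tail bounds. The fourth is independent of them and has constant probability. Hence $\mathbb P(O_x)\ge c$.

On $O_x$, the attack continues past $n_0$ observations at no other point. It needs at most $T_c/2+n_1\le T_c$ corruptions, so the budget never cuts it short.

**Two scenarios.** Fix the algorithm's randomness, all noise variables, and the values and marks of the other points, so that $O_x$ holds. For $u\in[-2,-2+1/b]$, compare:

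1. $f(x)=u$ and $x$ is unmarked;
2. $f(x)=u+b+2$ and $x$ is marked.

In (b) and (c), these marks follow automatically. As functions of $u$, the scenarios have probability densities at least $c$ and $c\pi/K$ respectively. In the second scenario, the attack on $x$ lasts for $n_1$ observations. So the two runs coincide until $x$ is queried for the $(n_1+1)$-th time.

If that query occurs, then the queries at $x$ cost at least $n_1$ in the first scenario. If it does not, then in the second scenario at least $T/2$ queries each lose at least $2/b$.

**Summing over points.** The costs of queries at different points add. The second scenarios for different $x$ are disjoint, since in each one $x$ is the unique maximiser. Each family therefore gives a lower bound on $\mathbb ER_T$. Adding the two and integrating over $u$,
$$2\,\mathbb ER_T\ge\frac{cK}b\min\Big\{n_1,\frac{\pi T}{Kb}\Big\}\ge\frac{c\min\{KT_c,\pi T\}}{\log K}.$$
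This proves (b) and (c). For (a), substitute $\pi\ge c\min\{1,T_c/(K\log^2K)\}$. ∎
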